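\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\generr}{\mathrm{GenErr}}
\newcommand{\limerr}{\mathrm{LimErr}}
\newcommand{\suc}{\mathrm{Succ}}
\newcommand{\opt}{\mathrm{OPT}}
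\newcommand{\val}{\mathrm{Val}}

\title{The Exact Price of Agnostic Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In agnostic language generation, a learner sees i.i.d.\ strings from an arbitrary distribution and must output a new string from its support. Known positive results in this model require the support to contain an entire reference language. We give a guarantee for every distribution. Against any countable family of languages or generation algorithms, one learner has asymptotic error within $1/e$ of the best member, where members get credit only for strings whose probability clears an arbitrarily small prescribed floor. The constant is optimal, and it becomes exactly $(1-1/k)^k$ for $k$ references. Without a floor, the worst-case excess error is that of picking a reference at random. For distributions whose support does contain a language, we characterize the optimal error of every collection by a combinatorial game. We solve this game for countable collections closed under finite deletions and for collections of finite Littlestone dimension.
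\end{abstract}

\section{Introduction}

A language generator is shown finitely many valid strings and is asked for one more. \citet{km24} proved that this can be done in the limit for every countable collection of languages, even though identifying the language is often impossible \citep{gold67,angluin80}. \citet{kmv25} showed that with i.i.d.\ data the probability of error can be made exponentially small. Both results assume \emph{realizability}: the valid strings form exactly one of the languages in the collection.

Several relaxations have been studied in the online model. The input may be contaminated \citep{rr25,bpz26,mvyz25}, and the generator may be judged by its long-run frequency of errors \citep{pwz26} or by its regret \citep{lrt26}. The statistical problem without realizability was introduced by \citet{hp26}. In their model the universe $U$ of strings is countably infinite, and we identify it with $\N=\{1,2,\dots\}$. A language is an infinite subset of $U$. An algorithm $\cA$ is a randomized map from finite samples to strings, with no computational restriction. Its error on a distribution $\cD$ is
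\[
\generr(\cA,\cD,n):=\PP_{S\sim\cD^n}\big[\cA(S)\notin\supp(\cD)\setminus S\big],
\]
where the probability includes the coins of $\cA$, and $S$ also denotes the set of sampled strings. We write
\[
\limerr(\cA,\cD):=\limsup_{n\to\infty}\generr(\cA,\cD,n).
\]

\citet{hp26} show that no algorithm has small error on all distributions. They obtain an exponential rate for a countable collection $\cC$ under two assumptions. The first is that $\cD$ \emph{covers} $\cC$, by which we mean that $L\subseteq\supp(\cD)$ for some $L\in\cC$. The second is a \emph{witness bound}: for some finite $M$, each language not contained in the support has an invalid string among its first $M$ strings. Finite collections always have a witness bound. They also construct a countable collection for which, without one, deterministic algorithms have asymptotic error at least $1/2$. The private algorithms of \citet{lhjg26a} keep assumptions of both kinds.

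This leaves two basic questions. An agnostic learner should compete with the best reference on \emph{every} distribution, including those on which all references are imperfect. Is there such a guarantee for generation? \citet{hp26} explain why several candidate objectives are problematic, and ask for others. Second, \emph{which} collections can be learned under the covering assumption alone, and with what error? We determine the optimal worst-case error in both problems.

\subsection{Competing with the best reference}

Let $\cB$ be a nonempty countable family of generation algorithms, called \emph{references}. For example, $\cB$ may consist of all computable generators. The natural benchmark is
\[
\opt(\cB,\cD):=\inf_{B\in\cB}\limerr(B,\cD).
\]
Languages are a special case. Let $B_L$ be the reference that, given $n$ samples, outputs a uniformly random string among the first $n^2$ strings of $L$. It repeats a sample with probability at most $1/n$. Hence $\limerr(B_L,\cD)$ is the upper density of invalid strings within $L$, which is a natural meaning for the generation error of a language.

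Finite data cannot distinguish an invalid string from one of sufficiently small probability. As with margins in classification, we therefore grade the references slightly more strictly than the learner. A \emph{floor} is any function $\phi:U\to(0,1]$, decaying as fast as we like. Define
\begin{align*}
\generr_\phi(B,\cD,n)&:=\PP_{S\sim\cD^n,\ x\sim B(S)}\big[x\in S\text{ or }\cD(x)<\phi(x)\big],\\
\opt_\phi(\cB,\cD)&:=\inf_{B\in\cB}\ \limsup_{n\to\infty}\generr_\phi(B,\cD,n).
\end{align*}
We say that $\cD$ \emph{respects} $\phi$ if $\cD(x)\ge\phi(x)$ for all but finitely many $x\in\supp(\cD)$. In that case $\opt_\phi=\opt$, because the exceptional strings eventually appear in the sample. Countably many floors $\phi_j$ can be replaced by the single floor $\phi(x)=\min_{j\le x}\phi_j(x)$. Thus one floor gives $\opt_\phi=\opt$ for all distributions whose nonzero probabilities are bounded below by a computable positive function.

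Let $\gamma_k=(1-1/k)^k$ and $\gamma_\infty=1/e$. Our first main result identifies these numbers as the price of agnostic generation.

\begin{theorem}[Informal, see Theorems~\ref{thm:upper} and~\ref{thm:lower}]
For every family $\cB$ of $k\le\infty$ references and every floor $\phi$, some algorithm $\cA$ satisfies
\[
\limerr(\cA,\cD)\le\opt_\phi(\cB,\cD)+\gamma_k\qquad\text{for every distribution }\cD.
\]
For any $k$ disjoint languages and all small enough floors, no algorithm achieves a smaller constant, even on distributions that respect the floor.
\end{theorem}

In particular, the optimal excess error is exactly $1/e$ against the regular languages, and it is still $1/e$ against all computable generators. The floor cannot be dropped. Without it, the optimal constant is $1-1/k$, which a uniformly random reference already achieves (Section~\ref{sec:solve}).

The additive bound is one point on a trade-off. Write $v=1-\opt_\phi$ for the success probability of the best reference. A \emph{profile} is a continuous nondecreasing function $f:[0,1]\to[0,1]$ with $f(0)=0$.

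\begin{theorem}[Informal, see Theorems~\ref{thm:upper} and~\ref{thm:lower}]
Let $f$ be a profile. Asymptotic success probability $f(v)$ can be guaranteed on all distributions, for every countable family and every floor, if and only if
\begin{equation}\label{eq:profile}
f(1)+\int_0^1\frac{f(v)}{v^2}\,dv\le1.
\end{equation}
\end{theorem}

For example, success probability $v^2/2$ can always be guaranteed, but $cv$ cannot for any $c>0$. The entire loss comes from not knowing $v$. Given any target error above $\opt_\phi$, a learner can meet it at an almost exponential rate (Theorem~\ref{thm:target}).

Our proofs show that the learner is in the position of a seller who must post a price without knowing the buyer's value. The constant $1/e$ for that problem, and the random price attaining it, are due to \citet{bs08}. An integral condition like \eqref{eq:profile} appears in \citet{dawid11}, and the constants $\gamma_k$ appear in the prophet inequalities of \citet{hk83}. Our contribution is to show that generation has this structure, including for algorithms that do something other than select a reference.

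\subsection{Supports that contain a language}

We next return to the setting of \citet{hp26}, with no floor and no witness bound. For a nonempty collection $\cC$, possibly uncountable, let
\[
\val(\cC):=\inf_{\cA}\ \sup_{\cD\text{ covers }\cC}\limerr(\cA,\cD).
\]
We define a \emph{deletion game} $\cG_\eps(\cC)$ that involves no data. A Proposer maintains a shrinking menu of distributions over strings. A Critic repeatedly picks one and deletes strings carrying more than $\eps$ of its mass. The Proposer wins if every language eventually loses a string.

\begin{theorem}[Informal, see Theorem~\ref{thm:game}]
For every collection $\cC$, the value $\val(\cC)$ is the infimum of those $\eps$ for which the Proposer wins $\cG_\eps(\cC)$. The error can be made to vanish exponentially on all covering distributions if and only if the Proposer wins $\cG_0(\cC)$.
\end{theorem}

The game gives explicit answers. For countable collections closed under finite deletions, $\val(\cC)$ is one minus an intersection number; it equals $1$ for the regular languages. For collections of finite Littlestone dimension, $\val(\cC)$ is $0$ or $1$, and a simple condition decides which. The game also determines the rate in the presence of a floor, where we obtain an agnostic counterpart of the theorem of \citet{km24}.

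\begin{theorem}[Informal, see Theorem~\ref{thm:floor}]
Let $\cC$ be any countable collection and fix a small floor. On covering distributions that respect the floor, error $e^{-g(n)}$ is achievable for every $g(n)=o(n)$. An exponential rate is achievable if and only if the Proposer wins $\cG_0(\cC)$.
\end{theorem}

The closest characterization is that of \citet{lhjg26b}, who describe deterministic generation in the limit through finite witnesses. It does not decide our problem, since a collection can admit an exponential statistical rate while its family of supersets is not generatable in the limit (Proposition~\ref{prop:example}). Our algorithm shares with their normalization the idea of provisionally treating unseen strings as errors. Turning winning strategies into learners follows \citet{bousquet21}. Our lower bounds descend from locking sequences \citep{bb75} and from the diagonal arguments of \citet{hkmv25}, \citet{bpz26} and \citet{hp26}.

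\section{Generation against a family of references}\label{sec:compete}

Throughout this section, $\cB=\{B_1,B_2,\dots\}$ is a finite or countable family and $\phi$ is a floor. The proofs are in Appendix~\ref{app:compete}.

\subsection{Almost exponential rate when the target error is known}

With $n$ samples, we cannot check what a reference outputs on all $n$ of them. We can check how it behaves on much smaller samples. Let $\psi(x)=\min\{1,\cD(x)/\phi(x)\}$, and define the \emph{score}
\[
s_{i,m}:=\E_{S\sim\cD^m,\ x\sim B_i(S)}\big[\psi(x)\,\ind\{x\notin S\}\big].
\]
By definition,
\begin{equation}\label{eq:sandwich}
1-\generr_\phi(B_i,\cD,m)\le s_{i,m}\le1-\generr(B_i,\cD,m).
\end{equation}
Lemma~\ref{lem:estimate} constructs estimates $\hat s_{i,m}$ for all $i,m\le r(n)$, where $r(n)$ grows slowly. Algorithm~\ref{alg:target} reads a pair $(i,\ell)$ as the claim that $B_i$ meets the target from sample size $\ell$ onward. It follows the first claim that has not been refuted, as in identification by enumeration \citep{gold67}.

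\begin{algorithm}[ht]
\caption{Generation with a Target Error}\label{alg:target}
\begin{algorithmic}[1]
\Require A sample $S$ of size $n$, a target $\alpha\in[0,1]$, a fixed enumeration of the pairs $(i,\ell)$
\State Set $r=r(n)$ and compute $\hat s_{i,m}$ for $i,m\le r$
\State Find the first pair $(i,\ell)$ with $i,\ell\le r$ and $\hat s_{i,m}\ge1-\alpha-1/r$ for all $\ell\le m\le r$
\State \Return $B_i(S)$, or an arbitrary string if there is no such pair
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Known Target Almost Exponential Rate]\label{thm:target}
For every $g(n)=o(n)$, the function $r(n)$ can be chosen so that the following holds for all $\alpha$ and $\cD$. If some $B\in\cB$ has $\generr_\phi(B,\cD,m)\le\alpha$ for all large $m$, then Algorithm~\ref{alg:target}, denoted $\cA_\alpha$, satisfies
\[
\generr(\cA_\alpha,\cD,n)\le\alpha+e^{-g(n)}\qquad\text{for all large }n.
\]
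\end{theorem}

Take $\alpha=0$, and for each language $L$ use the reference that outputs the smallest string of $L\setminus S$ exceeding the sample size. This gives the following.

\begin{corollary}\label{cor:countable}
Let $\cC$ be countable and $g(n)=o(n)$. Some algorithm has $\generr(\cA,\cD,n)\le e^{-g(n)}$ for all large $n$, whenever there is $L\in\cC$ with $\cD(x)\ge\phi(x)$ for all but finitely many $x\in L$.
\end{corollary}

\subsection{Guarantees for every distribution}

\begin{theorem}[Agnostic Generation Upper Bounds]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(a)] If a profile $f$ satisfies \eqref{eq:profile}, then some algorithm has $\limerr(\cA,\cD)\le1-f(1-\opt_\phi(\cB,\cD))$ for every $\cD$.
\item[(b)] If $|\cB|=k\in\N\cup\{\infty\}$, then some algorithm has $\limerr(\cA,\cD)\le\opt_\phi(\cB,\cD)+\gamma_k$ for every $\cD$.
\end{enumerate}
\end{theorem}

Running $\cA_{1-p}$ is like posting the price $p$. It earns success probability $p$ when $p<v$, and promises nothing otherwise. Drawing $p$ with density $1/p$ on $[1/e,1]$ therefore earns at least $v-1/e$. Other distributions of $p$ give the other profiles.

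For finite $k$ we use more of the data. For each $\ell$, record the worst score of each reference from sample size $\ell$ onward. These vectors form an increasing chain in $[0,1]^k$, and we need a single mixture of references that is good for the whole chain. By Helly's theorem it suffices to handle $k$ vectors at a time, and this improves $1/e$ to $\gamma_k$.

\subsection{Tightness of the guarantees}

Let $L_1,L_2,\dots$ be a finite or infinite list of pairwise disjoint languages, and let $x_{i,s}$ be the $s$-th smallest string of $L_i$. Define the floor $\phi_0$ by $\phi_0(x_{i,s})=2^{-i-s^2}$, and $\phi_0=1$ elsewhere.

\begin{theorem}[Agnostic Generation Matching Lower Bounds]\label{thm:lower}
Suppose that the list has length $k\in\{2,3,\dots,\infty\}$ and that $\cB$ contains every $B_{L_i}$. Let $\cA$ be any algorithm.
\begin{enumerate}
\item[(a)] If $k=\infty$, and a profile $f$ satisfies $\limerr(\cA,\cD)\le1-f(1-\opt(\cB,\cD))$ for all $\cD$ respecting $\phi_0$, then $f$ satisfies \eqref{eq:profile}.
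\item[(b)] The supremum of $\limerr(\cA,\cD)-\opt(\cB,\cD)$ over all $\cD$ respecting $\phi_0$ is at least $\gamma_k$.
\end{enumerate}
\end{theorem}

On these distributions $\opt_\phi=\opt$ whenever $\phi\le\phi_0$ outside a finite set. So Theorem~\ref{thm:upper} is tight for all such floors. Both parts follow from one inequality.

\begin{lemma}\label{lem:main}
Let $k$ be finite and at most the length of the list. Let $0<v_1<\dots<v_k=1$ be rational and let $f_1,\dots,f_k$ be real. Suppose that, for each $j$, we have $\limerr(\cA,\cD)\le1-f_j$ whenever $\cD$ respects $\phi_0$ and $\supp(\cD)$ has density $v_j$ in $L_j$. Then
\[
f_k+\sum_{j<k}f_j\Big(\frac1{v_j}-\frac1{v_{j+1}}\Big)\le1.
\]
\end{lemma}

The idea is to let the valid strings have density $v_1$ in $L_1$ until the algorithm is committed to success probability about $f_1$. We then also give them density $v_2$ in $L_2$ until it is committed to about $f_2$, and so on. In the end all $k$ commitments apply to the same sample. Just beyond what this sample reveals, the languages $L_{j+1},\dots,L_k$ may become invalid, for any $j$. If the algorithm outputs from $L_i$ with probability $w_i$, it therefore needs $\sum_{i\le j}w_iv_i\ge f_j$ for every $j$, up to a small slack.

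The case $k=2$ shows that exactness and robustness are incompatible. Taking $f_2=1$ forces $f_1\le0$. Thus an algorithm whose error vanishes whenever $\opt=0$ has worst-case asymptotic error $1$ among the distributions with $\opt\le\eta$, for every $\eta>0$.

\section{Generation from covering distributions}\label{sec:cover}

We now study $\val(\cC)$. The proofs for this section are in Appendix~\ref{app:cover}.

\subsection{The deletion game}

An \emph{offer} is a pair $(\mu,\delta)$, where $\mu$ is a finitely supported distribution on $U$ with rational probabilities and $\delta>0$ is rational. It stands for the claim that at most $\eps+\delta$ of the mass of $\mu$ is invalid. For a finite set $N\subseteq U$, a set of offers is an \emph{$N$-menu} if, for every finite $F\subseteq U\setminus N$ and every $\eta>0$, it contains an offer with $\mu(F)=0$ and $\delta<\eta$.

For $\eps\in[0,1)$, the game $\cG_\eps(\cC)$ starts with the set $N_0=\emptyset$ of deleted strings. In round $t=0,1,\dots$:
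\begin{enumerate}
\item The Proposer names an $N_t$-menu $\cM_t$, with $\cM_t\subseteq\cM_{t-1}$ if $t\ge1$.
\item The Critic picks $(\mu,\delta)\in\cM_t$ and a set $N_{t+1}$ such that
\[
N_t\subseteq N_{t+1}\subseteq N_t\cup\supp(\mu)\qquad\text{and}\qquad\mu(N_{t+1})>\eps+\delta.
\]
\end{enumerate}
Both players can always move. The Proposer may repeat the last menu, and the Critic may delete the whole support of an offer with $\delta<1-\eps$. A play is won by the Proposer if $\bigcup_tN_t$ intersects every language in $\cC$. We say that the Proposer \emph{wins the game} if it has a strategy that wins every play.

\begin{theorem}[Characterization of Agnostic Generation]\label{thm:game}
For every collection $\cC$ and every $\eps\in[0,1)$, the following are equivalent.
\begin{enumerate}
\item[(i)] The Proposer wins $\cG_\eps(\cC)$.
\item[(ii)] There is an algorithm such that every covering $\cD$ has constants $c,C>0$ with $\generr(\cA,\cD,n)\le\eps+ce^{-Cn}$ for all $n$.
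\item[(iii)] There are an algorithm and a nonnegative function $R(n)\to0$ such that every covering $\cD$ has $\generr(\cA,\cD,n)\le\eps+R(n)$ for all large $n$.
\end{enumerate}
Consequently, $\val(\cC)=\inf\{\eps:\text{the Proposer wins }\cG_\eps(\cC)\}$, where $\inf\emptyset=1$.
\end{theorem}

The learner plays the Critic, treating every unseen string as invalid, and then samples from an offer on the final menu. A Critic who deletes only truly invalid strings must run out of moves, since it never touches the covered language. A large sample reproduces this finite true play and then continues with spurious moves. These do no harm, because menus only shrink. Conversely, the possible output distributions of any learner form menus. A Critic who spares a language then builds a covering distribution on which the learner fails.

The following example shows why the game offers distributions rather than single strings.

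\begin{proposition}\label{prop:example}
Partition $U$ into an infinite set $Z$ and blocks $V_2,V_3,\dots$ with $|V_j|=j$, and let $V=\bigcup_jV_j$. Let $\cC$ consist of $Z$ and all sets $V\setminus Y$, where $Y$ is finite and has at most one string in each block. Then the Proposer wins $\cG_0(\cC)$. However, no deterministic online algorithm eventually outputs only new valid strings on every enumeration of every superset of a language in $\cC$.
\end{proposition}

\subsection{Explicit values}\label{sec:solve}

The following is the intersection number of \citet{kelley59}, taken modulo finite sets:
\[
\kappa(\cC):=\inf_{k\ge1,\ L_1,\dots,L_k\in\cC}\ \limsup_{x\to\infty}\frac{|\{j:x\in L_j\}|}{k}.
\]
Repetitions are allowed in the list.

\begin{theorem}[Collections Closed Under Finite Deletions]\label{thm:kelley}
Let $\cC$ be countable, and suppose that $L\setminus Y\in\cC$ for all $L\in\cC$ and all finite $Y$. Then $\val(\cC)=1-\kappa(\cC)$.
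\end{theorem}

The infinite regular languages include infinitely many pairwise disjoint ones, so their value is $1$. The cofinite subsets of $k$ disjoint languages $L_1,\dots,L_k$ form a collection of value $1-1/k$. Every distribution covering this collection has $\opt(\{B_{L_1},\dots,B_{L_k}\},\cD)=0$. Hence, without a floor, no algorithm has worst-case excess error below $1-1/k$ against these $k$ references.

Call a collection \emph{almost finite} if there are an integer $d$ and finitely many infinite sets $Z_1,\dots,Z_k$ such that each of its languages $L$ has $|Z_j\setminus L|\le d$ for some $j$.

\begin{theorem}[Zero--One Law for Littlestone Collections]\label{thm:littlestone}
If $\cC$ is almost finite, then the Proposer wins $\cG_0(\cC)$. If $\cC$ has finite Littlestone dimension and is not almost finite, then $\val(\cC)=1$.
\end{theorem}

So among Littlestone collections, the finite collections of \citet{hp26} account for every nontrivial guarantee, up to enlarging languages and omitting boundedly many strings.

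\subsection{Optimal rates under a floor}

A floor makes every countable collection learnable. It does not change which collections admit an exponential rate.

\begin{theorem}[Exponential Versus Almost Exponential Rates]\label{thm:floor}
Let $\cC$ be countable and let $\phi$ be a floor with $\sum_x\phi(x)\le1$. Consider the covering distributions that respect $\phi$. For every $g(n)=o(n)$, some algorithm has error at most $e^{-g(n)}$ on each of them for all large $n$. Some algorithm has error at most $ce^{-Cn}$ on each of them, with $c,C>0$ depending on the distribution, if and only if the Proposer wins $\cG_0(\cC)$.
\end{theorem}

\section*{Conclusion}

Generation admits a comparative guarantee on every distribution, and its optimal worst-case excess error is $1/e$. Under the covering assumption, the deletion game determines the optimal error of each collection.

Two questions remain. First, the constants $\gamma_k$ are attained by disjoint languages, and we have not determined the optimal excess error of each individual family. Second, if $\val(\cC)=0$ but the Proposer does not win $\cG_0(\cC)$, then every positive error is achievable and no rate is. In this boundary case we do not characterize when a single algorithm has error tending to zero.

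\appendix

\section{Proofs for statements in Section~\ref{sec:compete}}\label{app:compete}

We write $\suc=1-\generr$. Indices $i$ always range over members of $\cB$.

Let $\psi_r(x)=\psi(x)$ for $x\le r$, and $\psi_r(x)=1$ for $x>r$. Define $s^r_{i,m}$ like $s_{i,m}$, with $\psi_r$ in place of $\psi$. By dominated convergence, $s^r_{i,m}$ decreases to $s_{i,m}$ as $r\to\infty$.

\begin{lemma}\label{lem:estimate}
For every $g(n)=o(n)$, there are $r=r(n)\to\infty$ and estimators $\hat s_{i,m}\in[0,1]$, neither depending on $\cD$, with the following property. For all large $n$, with probability at least $1-e^{-g(n)}$,
\begin{equation}\label{eq:good}
|\hat s_{i,m}-s^r_{i,m}|\le1/r\qquad\text{for all }i,m\le r.
\end{equation}
\end{lemma}

\begin{proof}
Fix $r\le n$ and let $\hat\cD$ be the empirical distribution. Put $\hat\psi(x)=\min\{1,\hat\cD(x)/\phi(x)\}$ for $x\le r$, and $\hat\psi(x)=1$ otherwise. Form $\lfloor n/r\rfloor$ disjoint batches of $r$ samples. In each batch, run $B_i$ with fresh coins on the first $m$ samples. Give its output $x$ the value $0$ if $x$ is among those $m$ samples, and $\hat\psi(x)$ otherwise. Let $\hat s_{i,m}$ be the average value over the batches.

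By Hoeffding's inequality, for $x\le r$ the event $|\hat\psi(x)-\psi_r(x)|>1/(2r)$ has probability at most $2e^{-n\phi(x)^2/(2r^2)}$. With $\psi_r$ in place of $\hat\psi$, the batch values would be independent variables in $[0,1]$ with mean $s^r_{i,m}$. Their average deviates from this mean by more than $1/(2r)$ with probability at most $2e^{-\lfloor n/r\rfloor/(2r^2)}$. So \eqref{eq:good} fails with probability at most
\[
\beta(n,r)=2\sum_{x\le r}e^{-n\phi(x)^2/(2r^2)}+2r^2e^{-\lfloor n/r\rfloor/(2r^2)}.
\]
Let $r(n)$ be the largest $r\le n$ with $\beta(n,r)\le e^{-g(n)}$, or $1$ if there is none. Each fixed $r$ qualifies for all large $n$, because $\beta(n,r)$ decays exponentially in $n$. Hence $r(n)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:target}]
Call $(i,\ell)$ \emph{true} if $s_{i,m}\ge1-\alpha$ for all $m\ge\ell$. A true pair exists by \eqref{eq:sandwich}. Let $(i^\star,\ell^\star)$ be the first one, and assume that \eqref{eq:good} holds.

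Since $\hat s_{i,m}\ge s_{i,m}-1/r$, this pair passes the test of Algorithm~\ref{alg:target} once $r\ge\max\{i^\star,\ell^\star\}$. Each of the finitely many earlier pairs $(i,\ell)$ has some $m\ge\ell$ with $s_{i,m}<1-\alpha$. For this $m$ and all large $r$,
\[
\hat s_{i,m}\le s^r_{i,m}+1/r<1-\alpha-1/r.
\]
Thus, for all large $n$, the algorithm runs $B_{i^\star}$ whenever \eqref{eq:good} holds. By a union bound and \eqref{eq:sandwich},
\[
\generr(\cA_\alpha,\cD,n)\le\generr(B_{i^\star},\cD,n)+e^{-g(n)}\le1-s_{i^\star,n}+e^{-g(n)}\le\alpha+e^{-g(n)}.\qedhere
\]
\end{proof}

For finite families we need the following fact about chains.

\begin{lemma}\label{lem:helly}
Let $u^1\le\dots\le u^r$ be vectors in $[0,1]^k$, ordered coordinatewise. There is a probability vector $w$ such that $\langle w,u^\ell\rangle\ge\max_iu^\ell_i-\gamma_k$ for every $\ell$.
\end{lemma}

\begin{proof}
Each constraint defines a convex subset of the probability simplex, which has dimension $k-1$. By Helly's theorem, it suffices to satisfy any $k$ or fewer constraints simultaneously. Constraints with $\max_iu^\ell_i\le\gamma_k$ hold for every $w$, so we discard them. Repeating an index if necessary, consider $\ell_1\le\dots\le\ell_k$. Put $v_t=\max_iu^{\ell_t}_i$ and $v_0=\gamma_k$, so that $v_0<v_1\le\dots\le v_k\le1$.

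For each $t$, add weight $1-v_{t-1}/v_t$ to a coordinate at which $u^{\ell_t}$ equals $v_t$. This coordinate is at least $v_t$ in all later vectors. Hence the inner product with $u^{\ell_j}$ is at least $\sum_{t\le j}(v_t-v_{t-1})=v_j-\gamma_k$. By the inequality of arithmetic and geometric means, the total weight is
\[
k-\sum_{t=1}^k\frac{v_{t-1}}{v_t}\le k-k\Big(\frac{\gamma_k}{v_k}\Big)^{1/k}\le k-k\Big(1-\frac1k\Big)=1.
\]
Place any remaining weight arbitrarily.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\cD$ and let $v=1-\opt_\phi(\cB,\cD)$.

(a) Let $\pi$ be the measure on $(0,1]$ given by $d\pi(p)=df(p)/p$. Since $1/p=1+\int_p^1z^{-2}\,dz$, Tonelli's theorem shows that its total mass is the left side of \eqref{eq:profile}. Put the remaining mass at $0$. The algorithm draws $p\sim\pi$ and runs $\cA_{1-p}$, with $g(n)=\sqrt n$.

If $p<v$, some reference has $\generr_\phi\le1-p$ at all large sample sizes. Theorem~\ref{thm:target} then gives $\liminf_n\suc(\cA_{1-p},\cD,n)\ge p$. By Fatou's lemma and the continuity of $f$,
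\[
\liminf_n\suc(\cA,\cD,n)\ge\int_{(0,v)}p\,d\pi(p)=f(v).
\]

(b) For $k=\infty$, apply (a) to $f(z)=\max\{0,z-1/e\}$. The left side of \eqref{eq:profile} is $(1-1/e)+1/e=1$.

Now let $k$ be finite. Split the sample into its first $n_1=\lfloor\sqrt n\rfloor$ entries $S_1$ and its remaining $n_2$ entries $S_2$. Compute the estimates of Lemma~\ref{lem:estimate} from $S_1$, with $g(n)=\sqrt n$ and $r=r(n_1)$. We may assume that $n$ is large enough that $r\ge k$. For $\ell\le r$, put $u^\ell_i=\min_{\ell\le m\le r}\hat s_{i,m}$. Take $w$ from Lemma~\ref{lem:helly}, draw $i\sim w$, and output $x_i=B_i(S_2)$.

We first bound the chance of repeating a string of $S_1$. Let $\theta=n^{-2/3}$. Since $S_1$ is independent of $(S_2,x_i)$, for each fixed $i$ we have
\begin{align*}
\PP[x_i\in S_1\setminus S_2]&\le n_1\E\big[\cD(x_i)\ind\{x_i\notin S_2\}\big]\\
&\le n_1\Big(\theta+\sum_{x:\cD(x)>\theta}\cD(x)\PP[x\notin S_2]\Big)\le n_1(\theta+e^{-\theta n_2})=o(1).
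\end{align*}
The vector $w$ is also independent of $(S_2,x_i)$. So \eqref{eq:sandwich} gives
\[
\suc(\cA,\cD,n)\ge\E\sum_iw_is_{i,n_2}-o(1).
\]

Fix $\ell$ and let $\bar u^\ell_i=\inf_{m\ge\ell}s_{i,m}$. On the event \eqref{eq:good}, we have $u^\ell_i\ge\bar u^\ell_i-1/r$, and $u^\ell_i\le s^r_{i,m}+1/r$ for every $\ell\le m\le r$. Therefore $u^\ell\to\bar u^\ell$ in probability. Once $n_2,r\ge\ell$,
\[
\sum_iw_is_{i,n_2}\ge\langle w,\bar u^\ell\rangle\ge\max_i\bar u^\ell_i-\gamma_k-2\|u^\ell-\bar u^\ell\|_\infty.
\]
Thus $\liminf_n\suc(\cA,\cD,n)\ge\max_i\bar u^\ell_i-\gamma_k$. As $\ell\to\infty$, the maximum tends to $\max_i\liminf_ms_{i,m}$, which is at least $v$ by \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
\emph{The distributions.} Choose $b\in\N$ such that every $v_ib$ is an integer. Split each of $L_1,\dots,L_k$ into consecutive blocks of $b$ strings. \emph{Row} $t$ is the union of their $t$-th blocks. A subset of a row has \emph{type} $j\in\{1,\dots,k\}$ if it contains exactly $v_ib$ strings from the block of $L_i$ for each $i\le j$, and no other strings.

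We consider the sets $K$ obtained by choosing a subset of some type in every row. Let $\cD_K(x)=\phi_0(x)/\phi_0(K)$ for $x\in K$, where $\phi_0(K)=\sum_{x\in K}\phi_0(x)$. The first row of $K$ contains a string of $L_1$, so $2^{-1-b^2}\le\phi_0(K)\le1$. In particular, $\cD_K$ respects $\phi_0$.

A \emph{prefix} is a choice for the first finitely many rows. Let $\Omega_j(\sigma)$ consist of the sets $K$ that continue the prefix $\sigma$ using only types at least $j$. This is a countable product of finite sets, and hence a compact metrizable space. Each of its members has density $v_j$ in $L_j$.

For fixed $n$, the map $K\mapsto\suc(\cA,\cD_K,n)$ is continuous. To see this, fix $K$ and let $K'$ agree with it in the first $t$ rows. As $t\to\infty$, the total variation distance between $\cD_K^n$ and $\cD_{K'}^n$ tends to zero. So does the probability, under $\cD_K^n$, that $\cA(S)$ lies in a row beyond $t$.

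\emph{The commitments.} Fix $\eta>0$ and let $\sigma_0$ be the empty prefix. Given $\sigma_{j-1}$, the hypothesis says that the closed sets
\[
\big\{K\in\Omega_j(\sigma_{j-1}):\ \suc(\cA,\cD_K,n)\ge f_j-\eta\text{ for all }n\ge m\big\},\qquad m\in\N,
\]
cover $\Omega_j(\sigma_{j-1})$. By the Baire category theorem, one of them has nonempty interior. So there are $m_j$ and a prefix $\sigma_j$, extending $\sigma_{j-1}$ by rows of type at least $j$, such that
\begin{equation}\label{eq:commit}
\suc(\cA,\cD_K,n)\ge f_j-\eta\qquad\text{for all }K\in\Omega_j(\sigma_j)\text{ and }n\ge m_j.
\end{equation}
We do this for $j=1,\dots,k$ in turn.

\emph{A common sample.} For large $t$, extend $\sigma_k$ to $t$ rows using type $k$, and let $F$ be the set of chosen strings. Put $s=bt$ and $n=2^{s^2+s}$, with $t$ large enough that $n\ge\max_jm_j$.

Let $K$ be any continuation of this prefix. Each of the at most $ks$ strings of $F$ has probability at least $2^{-k-s^2}$ under $\cD_K$. Also $\phi_0(K\setminus F)\le\sum_{s'>s}2^{-(s')^2}\le2^{-s^2-2s}$. So the event that the set of sampled strings is exactly $F$ fails with probability at most
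\[
\xi_t=ks\exp(-2^{s-k})+2^{1+b^2-s},
\]
which tends to zero with $t$. Conditioned on this event, a sample has probability proportional to the product of $\phi_0$ over its entries. This law does not depend on $K$. Let $a$ be the corresponding conditional law of $\cA(S)$. Then
\begin{equation}\label{eq:common}
\suc(\cA,\cD_K,n)\le a(K\setminus F)+\xi_t.
\end{equation}

\emph{The continuations.} Let $w_i=a(L_i)$. The languages are disjoint, so $\sum_iw_i\le1$. Let $K_j$ continue $F$ by rows of type $j$, choosing in each block of $L_i$, for $i\le j$, the $v_ib$ strings of smallest $a$-mass. Then $a(K_j\setminus F)\le\sum_{i\le j}v_iw_i$. All rows of $K_j$ after $\sigma_j$ have type at least $j$, so $K_j\in\Omega_j(\sigma_j)$. By \eqref{eq:commit} and \eqref{eq:common},
\[
f_j-\eta-\xi_t\le\sum_{i\le j}v_iw_i\qquad\text{for }j=1,\dots,k.
\]
Multiply the $j$-th inequality by $c_j>0$, where $c_j=1/v_j-1/v_{j+1}$ for $j<k$ and $c_k=1$. Since $\sum_{j\ge i}c_j=1/v_i$, summing gives
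\[
\sum_jc_jf_j-\frac{\eta+\xi_t}{v_1}\le\sum_iw_i\le1.
\]
Let $t\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\supp(\cD)$ has density $v_j$ in $L_j$, then $\opt(\cB,\cD)\le1-v_j$.

(a) Since $f$ is nondecreasing, Lemma~\ref{lem:main} applies to the first $q$ languages with $v_j=j/q$ and $f_j=f(v_j)$. As $f(0)=0$, its conclusion reads
\[
f(1)+\int_0^1\frac{f(\lfloor qv\rfloor/q)}{v^2}\,dv\le1.
\]
Let $q\to\infty$ and use the continuity of $f$ and Fatou's lemma.

(b) Let $\gamma$ be the supremum. Take a finite $q$ with $2\le q\le k$, and put $\rho=1-1/q$. Apply Lemma~\ref{lem:main} to the first $q$ languages with $v_j=\rho^{q-j}$ and $f_j=v_j-\gamma$. It gives
\[
1+(q-1)(1-\rho)-\gamma/v_1\le1.
\]
Hence $\gamma\ge\rho v_1=\gamma_q$. Take $q=k$ if $k$ is finite, and let $q\to\infty$ otherwise.
\end{proof}

\section{Proofs for statements in Section~\ref{sec:cover}}\label{app:cover}

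\begin{proof}[Proof of Theorem~\ref{thm:game}]
\emph{(i) implies (ii).} Fix a winning strategy and an enumeration $(\mu_1,\delta_1),(\mu_2,\delta_2),\dots$ of all offers. For $X\subseteq U$, define the \emph{run on $X$} as follows. Start from the Proposer's first menu. At step $j=1,2,\dots$, check whether $(\mu_j,\delta_j)$ is on the current menu and $\mu_j(X)>\eps+\delta_j$. If so, the Critic picks this offer and deletes $X\cap\supp(\mu_j)$, and the Proposer replies according to the strategy. Otherwise nothing happens.

Let $\cM^j(X)$ be the menu after step $j$. These menus decrease with $j$, and $\cM^j(X)$ depends only on $X\cap\bigcup_{i\le j}\supp(\mu_i)$. All deleted strings belong to $X$.

Given a sample $S$ of size $n$, the algorithm takes the first offer $(\mu_j,\delta_j)\in\cM^n(U\setminus S)$ with
\[
\mu_j(S)=0\qquad\text{and}\qquad\delta_j<\min\{e^{-n},\delta_1,\dots,\delta_n\},
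\]
and outputs a draw from $\mu_j$. Such an offer exists, because no string of $S$ has been deleted. The condition on $\delta_j$ forces $j>n$.

Let $\cD$ cover $\cC$ and put $X=U\setminus\supp(\cD)$. Some language is disjoint from $X$. The run on $X$ therefore makes only finitely many moves, since otherwise it would be a play lost by the Proposer. Choose $j_0$ such that no move occurs after step $j_0$. Then
\begin{equation}\label{eq:final}
j>j_0\ \text{ and }\ (\mu_j,\delta_j)\in\cM^{j_0}(X)\quad\Longrightarrow\quad\mu_j(X)\le\eps+\delta_j.
\end{equation}
Let $T$ be the finite set $\supp(\cD)\cap\bigcup_{i\le j_0}\supp(\mu_i)$. If $T\subseteq S\subseteq\supp(\cD)$ and $n\ge j_0$, then
\[
\cM^n(U\setminus S)\subseteq\cM^{j_0}(U\setminus S)=\cM^{j_0}(X),
\]
so \eqref{eq:final} applies to the chosen offer. Thus, for $n\ge j_0$,
\[
\generr(\cA,\cD,n)\le\eps+e^{-n}+\sum_{x\in T}e^{-n\cD(x)}.
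\]
Enlarging $c$ handles $n<j_0$.

\emph{(ii) implies (iii).} Take $R(n)=1/n$.

\emph{(iii) implies (i).} A \emph{history} is a sequence $h=((F_1,n_1),\dots,(F_s,n_s))$ of nonempty finite sets $F_1\subseteq\dots\subseteq F_s$ and positive integers $n_1<\dots<n_s$. Write $F(h)=F_s$ and $n(h)=n_s$, with $F(h)=\emptyset$ for the empty history. Define
\[
Q_1=\mathrm{Unif}(F_1),\qquad Q_{i+1}=(1-4^{-n_i})Q_i+4^{-n_i}\,\mathrm{Unif}(F_{i+1}),\qquad Q_h=Q_s.
\]
The distribution $Q_h$ has support $F(h)$ and does not depend on $n(h)$.

Along an infinite history, the $Q_i$ converge in total variation to a distribution $\cD$, and $\cD\ge(1-\frac43 4^{-n_i})Q_i$ pointwise. In particular, $\supp(\cD)=\bigcup_iF_i$. Since $\frac43n4^{-n}\le1/n$, every event $H$ concerning the sample and the output satisfies
\begin{equation}\label{eq:transfer}
\PP_{S\sim\cD^{n_i}}[H]\ge\PP_{S\sim Q_i^{n_i}}[H]-1/n_i.
\end{equation}

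We attach an offer to each nonempty history $h$. Let $F=F(h)$, $n=n(h)$ and $S\sim Q_h^n$. Let $a_h$ be the law of $\cA(S)$, and let $\xi_h=\PP[F\not\subseteq S]$. Move the mass $a_h(F)$ to a string outside $F$, and approximate the result within total variation distance $1/n$. This gives a finitely supported rational distribution $\mu_h$ on $U\setminus F$ such that
\[
\mu_h(Y)\le a_h(F\cup Y)+1/n\qquad\text{for all }Y\subseteq U.
\]
Put $\lambda_h=R(n)+\xi_h+2/n$ and choose a rational $\delta_h\in[\lambda_h,2\lambda_h]$.

For a history $h$ and a finite set $N$ disjoint from $F(h)$, let
\[
\cM(h,N)=\{(\mu_{h'},\delta_{h'}):\ h'\text{ properly extends }h\text{ and }F(h')\cap N=\emptyset\}.
\]
This is an $N$-menu. Indeed, given a finite $F_0$ disjoint from $N$, fix a nonempty finite $F\supseteq F(h)\cup F_0$ disjoint from $N$, and append $(F,n)$ to $h$. The resulting offer has $\mu(F_0)=0$, and its $\delta$ tends to zero as $n\to\infty$.

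The Proposer keeps a history $h_t$ with $F(h_t)\cap N_t=\emptyset$, starting from the empty one, and plays $\cM(h_t,N_t)$. When the Critic moves, let $h'_t$ be a history witnessing that the chosen offer is on this menu. Both $N_t$ and $\supp(\mu_{h'_t})$ avoid $F(h'_t)$, so $N_{t+1}$ does too. Form $h_{t+1}$ by appending to $h'_t$ the pair
\[
\Big(F(h'_t)\cup\big(\{1,\dots,t+1\}\setminus N_{t+1}\big),\ \ n(h'_t)+1\Big).
\]
Then $F(h_{t+1})\cap N_{t+1}=\emptyset$ and $\cM(h_{t+1},N_{t+1})\subseteq\cM(h_t,N_t)$, so the strategy is legal.

Any play produces an infinite history whose limit $\cD$ has support exactly $U\setminus\bigcup_tN_t$. For $h=h'_t$ and $n=n(h)$, the Critic's move gives
\begin{align}
\PP_{S\sim Q_h^n}[\cA(S)\in S\cup N_{t+1}]&\ge a_h(F(h)\cup N_{t+1})-\xi_h\notag\\
&\ge\mu_h(N_{t+1})-\frac1n-\xi_h>\eps+R(n)+\frac1n.\label{eq:caught}
\end{align}
An output in $S\cup N_{t+1}$ is an error for $\cD$. By \eqref{eq:transfer}, we get $\generr(\cA,\cD,n)>\eps+R(n)$ for infinitely many $n$. By (iii), $\cD$ does not cover $\cC$. This says exactly that $\bigcup_tN_t$ intersects every language, so the Proposer wins.

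Finally, if the Proposer wins $\cG_\eps(\cC)$, then $\val(\cC)\le\eps$ by (ii). If $\val(\cC)<\eps<1$, then (iii) holds with $R=0$. This proves the formula for $\val(\cC)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
The Proposer starts with two kinds of offers: all point masses on $Z$, with every $\delta$, and all pairs $(\mathrm{Unif}(V_j),1/j)$. Picking the first kind requires deleting a string of $Z$. Picking the second kind requires deleting two strings of one block, which intersects every language other than $Z$. After the first round, the Proposer keeps only the kind that was not picked. Every language has then been intersected after two rounds.

Suppose that an online algorithm as in the statement exists. We build an enumeration in stages, maintaining a finite set $Y\subseteq V$ of strings that will never be presented, with at most one in each block. In each stage, present the next string of $Z$ and then start enumerating $V\setminus Y$. If this went on forever, the enumerated set would contain a language of $\cC$. So the outputs are eventually unseen strings of $V\setminus Y$. Only finitely many strings lie in blocks that meet $Y$, so eventually such an output lies in a block disjoint from $Y$. Add it to $Y$ and end the stage. The final enumerated set contains $Z$, yet the algorithm errs in every stage.
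\end{proof}

The next two lower bounds use the same strategy for the Critic.

\begin{lemma}\label{lem:lock}
Suppose that the Proposer wins $\cG_\eps(\cC)$, and let $E$ be finite. There is a rule with the following property. Languages $L_1,L_2,\dots\in\cC$ are chosen one at a time. Before $L_j$ is chosen, the rule names a finite subset of $U\setminus E$ that $L_j$ must avoid. Then, for every $k$, some $x\notin E$ belongs to at least $(1-\eps)k$ of the languages $L_1,\dots,L_k$.
\end{lemma}

\begin{proof}
We play the Critic against a winning strategy, and the rule names the current set of deleted strings. After $L_j$ is chosen, repeat the following for as long as possible: pick an offer on the menu with $\mu(E)=0$ and $\mu(U\setminus L_j)>\eps+\delta$, and delete $\supp(\mu)\setminus L_j$. No string of $E$ is ever deleted. The repetition stops, since otherwise we would obtain a play that never intersects $L_j$.

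When it stops, every offer on the menu with $\mu(E)=0$ has $\mu(L_j)\ge1-\eps-\delta$. This remains true of all later menus. After $k$ stages, the menu still contains offers with $\mu(E)=0$ and arbitrarily small $\delta$. For each of them,
\[
\max_{x\notin E}|\{j\le k:x\in L_j\}|\ge\sum_{j\le k}\mu(L_j)\ge(1-\eps-\delta)k.
\]
Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kelley}]
Suppose that the Proposer wins $\cG_\eps(\cC)$. Fix $L_1,\dots,L_k\in\cC$ and let $q=\limsup_x|\{j:x\in L_j\}|$. Let $E$ be the finite set of strings that lie in more than $q$ members of the list. Apply Lemma~\ref{lem:lock}, choosing at stage $j$ the language $L_j$ with the named set removed. We get $(1-\eps)k\le q$. Hence $\eps\ge1-\kappa(\cC)$, and Theorem~\ref{thm:game} gives $\val(\cC)\ge1-\kappa(\cC)$.

For the other direction, enumerate $\cC$. Its first $n$ languages partition $U$ into finitely many cells according to membership. By the definition of $\kappa$, for every rational probability vector on these languages, some infinite cell lies in languages of total weight at least $\kappa(\cC)$. By continuity, this holds for every probability vector. The minimax theorem then gives a distribution on the infinite cells under which each of these languages contains the random cell with probability at least $\kappa(\cC)$. On a sample of size $n$, draw such a cell and output an unseen string from it. On every covering distribution, the error is at most $1-\kappa(\cC)$ for all large $n$.
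\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:littlestone}]
Let $\cC$ be almost finite, with sets $Z_1,\dots,Z_k$ and integer $d$. Call $Z_j$ \emph{active} while at most $d$ of its strings have been deleted. The Proposer offers all point masses on undeleted strings of active sets, with every $\delta$. Once no set is active, it repeats its last menu. Until then, each round deletes a new string of an active set. So eventually every $Z_j$ has lost $d+1$ strings, and every language has been intersected.

Now suppose that $\cC$ has finite Littlestone dimension and is not almost finite. A \emph{ladder} of length $s$ consists of strings $x_1,\dots,x_s$ and languages $L_1,\dots,L_s\in\cC$ with $x_i\in L_j$ exactly when $j\le i$. Binary search on a ladder shatters a Littlestone tree of depth $\lfloor\log_2s\rfloor$; see \citet{almm19}. We may therefore fix $s$ such that there is no ladder of length $s$. The first three steps below are standard arguments from stability theory \citep{shelah90}, which we give in full.

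\emph{Step 1: every infinite set has an infinite subset $Z$ such that each $L\in\cC$ has $|Z\cap L|<2s$ or $|Z\setminus L|<2s$.} Color each increasing $2s$-tuple by which of the membership patterns $0^s1^s$ and $1^s0^s$ are realized on it by languages of $\cC$. Ramsey's theorem gives an infinite monochromatic subset $Z=\{z_1<z_2<\cdots\}$.

If $0^s1^s$ is realized on its tuples, let $L_j$ realize it on $(z_j,\dots,z_{j+2s-1})$ for $j\le s$. Together with $x_i=z_{s+i}$, these form a ladder. The other pattern gives a ladder in the same way after reversing the order of $z_1,\dots,z_{3s}$. So neither pattern is realized in $Z$. Now suppose that a language contains $2s$ strings of $Z$ and omits $2s$ others. Scan $Z$ until $s$ strings of one kind have appeared. At least $s$ strings of the other kind remain, so one of the patterns is realized, a contradiction.

\emph{Step 2: an ultrafilter.} Subcollections and finite unions of almost finite collections are almost finite. Hence there is an ultrafilter on $\cC$ with no almost finite member. We say that \emph{most} languages have a property if the languages having it form a member of the ultrafilter.

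Let $E$ be the set of strings that belong to most languages. If $E$ were infinite, take $Z\subseteq E$ from Step 1. Most languages contain the first $2s$ strings of $Z$, and so omit fewer than $2s$ strings of $Z$. They form an almost finite collection, a contradiction. Thus $E$ is finite. Moreover, any finite subset of $U\setminus E$ is avoided by most languages.

\emph{Step 3: most $s$-tuples intersect only inside $E$.} Call an $s$-tuple of languages \emph{good} if its intersection is contained in $E$. By downward induction, call a shorter tuple good if appending most languages to it gives a good tuple. We claim that the empty tuple is good.

If a tuple of length less than $s$ is not good, then most of its one-step extensions are not good. Also, a nonempty tuple whose intersection lies in $E$ is good, because all its extensions to length $s$ are. So if the claim fails, we can choose $L_1,x_1,\dots,L_s,x_s$ in order such that $(L_1,\dots,L_i)$ is not good, $L_i$ avoids $x_1,\dots,x_{i-1}$, and $x_i\in(L_1\cap\dots\cap L_i)\setminus E$. This is a ladder of length $s$, which proves the claim.

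\emph{Step 4: the game.} Suppose that the Proposer wins $\cG_\eps(\cC)$ for some $\eps<1$, and apply Lemma~\ref{lem:lock} with this $E$. Choose $L_j$ so that it avoids the named set and every subsequence of $(L_1,\dots,L_j)$ of length at most $s$ is good. By induction and Steps 2 and 3, these are finitely many conditions on $L_j$, each satisfied by most languages. So the choice is possible. No string outside $E$ lies in $s$ of the chosen languages. The lemma gives $(1-\eps)k<s$ for every $k$, which is impossible. By Theorem~\ref{thm:game}, $\val(\cC)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
The almost exponential rate follows from Corollary~\ref{cor:countable}. If the Proposer wins $\cG_0(\cC)$, Theorem~\ref{thm:game} gives an exponential rate.

Conversely, suppose that $\cA$ has an exponential rate on every covering distribution that respects $\phi$. For nonempty $K\subseteq U$, let $\cD_K(x)=\phi(x)/\phi(K)$ on $K$. This distribution respects $\phi$. Use the strategy from the proof that (iii) implies (i), with $\eps=0$, $R=0$ and $Q_h=\cD_{F(h)}$. The legality of that strategy and inequality \eqref{eq:caught} use only that $Q_h$ has support $F(h)$ and does not depend on $n(h)$. Both facts still hold.

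Consider any play and put $K=U\setminus\bigcup_tN_t$. Let $F_t=F(h'_t)$ and $n_t=n(h'_t)$. The sets $F_t$ increase to $K$, and $n_t\to\infty$. Conditioned on lying in $F_t$, a sample from $\cD_K^{n_t}$ has law $\cD_{F_t}^{n_t}$. So \eqref{eq:caught} gives
\[
\generr(\cA,\cD_K,n_t)\ge\Big(\frac{\phi(F_t)}{\phi(K)}\Big)^{n_t}\frac1{n_t}=e^{-o(n_t)}.
\]
Thus $\cD_K$ does not cover $\cC$, and the Proposer wins the play.
\end{proof}

\end{document}
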